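# The Exact Limits of Online Nonsubmodular Minimization: Full Information versus Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for online minimization of nonsubmodular set functions compare the agent with a weakened benchmark, as in the $(\alpha,\beta)$-regret of Lin, Pacchiano, Yu and Jordan. We determine, for arbitrary costs, exactly which benchmarks can be attained by an agent that remains no-regret on submodular costs. With full information, a cost $f$ can be charged against a benchmark $b$ if and only if the Lovász extension of $f$ lies below the convex closure of $b$. With bandit feedback, this is possible if and only if $b$ dominates every greedy linearization of $f$. The bandit setting therefore has a pointwise best benchmark, and gradient descent on the Lovász extension attains it. If the relevant condition holds, the regret is sublinear even under unbounded delays. If it fails for one cost at one point, the regret is linear until exponentially many values have been observed. The two conditions differ for every nonsubmodular function. For sparse regression with condition number $\kappa>1$, the fraction of the explained variance that can be guaranteed is $1/\kappa$ with full information and zero with bandit feedback.

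## 1 Introduction

Many learning systems repeatedly select a subset $S^t$ of $n$ items and then pay a cost $f_t(S^t)$ that was unknown at the time of the choice. The agent may afterwards inspect $f_t$ (full information) or see only the number $f_t(S^t)$ (bandit feedback), and the feedback may arrive late. For submodular costs, Hazan and Kale (2012) showed that gradient descent on the Lovász extension competes with the best fixed set under both kinds of feedback.

The costs arising in sparse estimation and Bayesian optimization are rarely submodular. Building on El Halabi and Jegelka (2020), Lin et al. (2022) treated differences $f_t=\bar f_t-\underline f_t$ of an $\alpha$-weakly DR-submodular function and a $\beta$-weakly DR-supermodular function. They proved that the same algorithms have sublinear regret once the comparator is charged $\frac1\alpha\bar f_t-\beta\underline f_t$ in place of $f_t$.

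This gives one benchmark for one class. It does not say whether another algorithm could meet a better benchmark on a given cost, what is possible outside the class, or whether the answer depends on the feedback. The gap matters in the main application: a noiseless regression with two slightly correlated features already has $\beta=0$. We therefore ask:

<p align="center"><b>For an arbitrary nonsubmodular cost, exactly which benchmarks can an online algorithm compete with?</b></p>

We answer this question for agents that keep the usual guarantee on submodular costs, as the algorithms above do.

**Contribution.** Let $f_L$ be the Lovász extension of $f$ and $b_C$ the convex closure of $b$. Let $f^\uparrow(S)$ be $f(\emptyset)$ plus the largest total marginal gain that the elements of $S$ receive in any ordering of the ground set. We prove the following.

1. With full information, the benchmark $b$ is attainable for the cost $f$ if and only if $f_L\le b_C$.
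2. With bandit feedback, it is attainable if and only if $f^\uparrow\le b$. The same condition governs offline minimization of sums through a single value oracle.
3. For every nonsubmodular $f$, some benchmark satisfies the first condition and violates the second.

Sufficiency follows from standard arguments, and the main results are the converses. They hold for each individual pair $(f,b)$, with no monotonicity or approximate submodularity assumption. The bandit lower bound applies to agents with unlimited computation that observe exact values.

The closest earlier lower bound is that of El Halabi and Jegelka (2020, Theorem 2). They construct one family of offline instances on which the $(\alpha,\beta)$ guarantee cannot be improved by an additive term. Our construction starts from any violation of $f^\uparrow\le b$ and turns it into a hard instance by adding only submodular costs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[0]=\emptyset$, and $\chi_S$ for the indicator vector of $S$. For a distribution $\nu$ on sets, $\bar\nu=\mathbb E_\nu\chi_S$ is its mean. Inequalities between functions are pointwise. The norm $\|\cdot\|$ is Euclidean, $\Pi$ is the projection onto $[0,1]^n$, and $O(\cdot)$ hides absolute constants.

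## 2 Related Work

Several frameworks convert approximation algorithms into online algorithms. They cover linear costs (Kakade et al., 2009), greedy algorithms (Niazadeh et al., 2023) and objectives that admit a suitable linear bound (Pedramfar and Aggarwal, 2024; Quinn and Aggarwal, 2026). These frameworks give sufficient conditions, and they deliver the same factor under both kinds of feedback. Our upper bounds follow this linearization approach. Pedramfar et al. (2026) separate offline from online approximation for certain continuous classes under a complexity assumption. Yang et al. (2025) improve the delay dependence of Lin et al. (2022) for the same benchmark. Our treatment of delays follows Quanrud and Khashabi (2015) and György and Joulani (2021); see also Jadav et al. (2026).

Our lower bounds use the hidden-set method (Feige et al., 2011; Svitkina and Fleischer, 2011). They also use the idea, from Vondrák's (2013) symmetry gap, of flattening a smooth function near a diagonal. A first-order balance condition related to the cancellation in Lemma D.1 appears in recent work on DR-submodular maximization (arXiv:2612.50790).

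For explicitly given instances, pairs $(f,b)$ are promise valued constraints (Viola and Živný, 2021), and $f_L\le b_C$ says that threshold rounding of the basic linear program succeeds. Cohen et al. (2006) classify the exact Boolean case. Ene et al. (2013) relate the gap of that program to symmetry gaps and to Unique Games hardness. The map $f\mapsto f^\uparrow$ is known in cooperative game theory as the maximarg operator (Curiel and Tijs, 1991).

## 3 Preliminaries and Technical Background

### 3.1 Extensions and the greedy envelope

Let $f:2^{[n]}\to\mathbb R$. A permutation $\pi$ defines a chain $A_j=\{\pi(1),\dots,\pi(j)\}$, a *greedy vector* $g^\pi$ and an affine function $a_\pi$:
$$g^\pi_{\pi(j)}=f(A_j)-f(A_{j-1}),\qquad a_\pi(x)=f(\emptyset)+\langle g^\pi,x\rangle .$$
We write $a_\pi(S)$ for $a_\pi(\chi_S)$. The function $a_\pi$ agrees with $f$ on the chain.

If $\pi$ sorts $x\in[0,1]^n$ in nonincreasing order, put $\lambda_j=x_{\pi(j)}-x_{\pi(j+1)}$, with $x_{\pi(0)}=1$ and $x_{\pi(n+1)}=0$. The *Lovász extension* is the continuous function
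$$f_L(x)=a_\pi(x)=\sum_{j=0}^n\lambda_jf(A_j)=\int_0^1f(\{i:x_i\ge s\})\,ds .$$
The *convex closure* and the *greedy envelope* are
$$f_C(x)=\min\{\mathbb E_\nu f:\bar\nu=x\},\qquad f^\uparrow(S)=\max_\pi a_\pi(S).$$

Write $f(i\mid A)=f(A\cup\{i\})-f(A)$, and let $f$ be nondecreasing with $f(\emptyset)=0$. Then $f$ is *$\alpha$-weakly DR-submodular* if $f(i\mid A)\ge\alpha f(i\mid B)$ whenever $A\subseteq B$ and $i\notin B$. It is *$\beta$-weakly DR-supermodular* if $f(i\mid B)\ge\beta f(i\mid A)$ for all such $A,B,i$.

**Proposition 3.1.**

1. *We have $f\le f^\uparrow$. Each of $f^\uparrow\le f$ and $f_L\le f_C$ is equivalent to submodularity.*
2. *The condition $f^\uparrow\le b$ implies $f_L\le b_C$, which implies $f\le b$.*
3. *Each of the conditions $f^\uparrow\le b$ and $f_L\le b_C$ is preserved under nonnegative combinations of pairs $(f,b)$.*
4. *(El Halabi and Jegelka, 2020, Lemma 1.) If $\bar f$ is $\alpha$-weakly DR-submodular and $\underline f$ is $\beta$-weakly DR-supermodular, then $(\bar f-\underline f)^\uparrow\le\frac1\alpha\bar f-\beta\underline f$.*

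All proofs are given in the appendices.

### 3.2 Online nonsubmodular minimization with general benchmarks

An adversary fixes in advance pairs $(f_t,b_t)$ of a *cost* and a *benchmark*, together with delays $d_t\ge0$. Let $D=\sum_{t\le T}d_t$. The agent plays $S^t$ in round $t$ and receives the feedback at the end of round $t+d_t$. Its regret is
$$R(T)=\sum_{t=1}^Tf_t(S^t)-\min_{S\subseteq[n]}\sum_{t=1}^Tb_t(S).$$
For $b_t=f_t$ this is the ordinary regret. For $b_t=\frac1\alpha\bar f_t-\beta\underline f_t$ it is an upper bound on the $(\alpha,\beta)$-regret.

A proposed guarantee is a family $\mathcal F$ of pairs $(f,b)$. Each pair lives on its own ground set $[k]$, and we call $k$ its *arity*. The family may be infinite and the arities unbounded. We scale each pair to take values in $[-1,1]$.

**Definition 3.2.** A *copy* of $(f,b)$ on $[n]$ is a pair
$$S\mapsto\zeta+\epsilon f(\sigma^{-1}(S)),\qquad S\mapsto\zeta+\epsilon\, b(\sigma^{-1}(S)),$$
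where $\sigma:[k]\to[n]$ is injective, $\epsilon\in[0,1]$ and $|\zeta|\le1$. A pair is *admissible* if it is a copy of a member of $\mathcal F$, or if it equals $(h,h)$ for a submodular $h:2^{[n]}\to[-1,1]$. An *$\mathcal F$-sequence* is a sequence of admissible pairs.

This definition makes two demands on a guarantee. It must be unaffected by renaming elements, adding irrelevant elements, or changing the origin and unit of cost. It must also concede nothing on submodular rounds. Both conditions in Proposition 3.1(3) pass from a pair to its copies.

With *full information*, the agent receives the description of a copy, or a value oracle for a submodular cost. With *bandit feedback*, it receives only $f_t(S^t)$.

**Definition 3.3.** The family $\mathcal F$ is *learnable* in a feedback model if, for some $r<1$, an agent observing $\mathrm{poly}(n,T)$ function values has $\mathbb E R(T)\le\mathrm{poly}(n)\,T^{r}$ on all $\mathcal F$-sequences without delays.

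## 4 Online Delayed Approximation Algorithm

Throughout this section, $L$ bounds $|f_t|$ and the $\ell_1$-norm of every greedy vector of $f_t$. The assumption $\bar f_t([n])+\underline f_t([n])\le L$ of Lin et al. (2022) implies this. For $\mathcal F$-sequences of arity at most $k$, we can take $L=\max\{4,2k\}$ (Appendix A).

> **Algorithm 1** (parameters $\eta>0$ and $\mu\in[0,1]$). In round $t$:
>
> 1. Set $x^t=\Pi\big(\tfrac12\mathbf 1-\eta\sum_{s:\,s+d_s<t}\hat g^s\big)$.
> 2. Sort $x^t$ to obtain a permutation $\pi_t$, a chain $A_j^t$ and weights $\lambda_j^t$.
> 3. Play $S^t=A_j^t$ with probability $p_j^t=(1-\mu)\lambda_j^t+\mu/(n+1)$.
> 4. When the feedback for round $t$ arrives, compute $\hat g^t$ as described below.

### 4.1 Full information setting

Take $\mu=0$. Let $\hat g^t$ be a vector $g$, selected by a fixed rule, such that
$$\|g\|_1\le L,\qquad (f_t)_L(x^t)+\langle g,\chi_S-x^t\rangle\le b_t(S)\quad\text{for all }S.\tag{1}$$

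**Theorem 4.1.** *Suppose that $(f_t)_L\le(b_t)_C$ for all $t$. Then (1) is feasible. With $\eta=\sqrt n/(L\sqrt{T+D})$, we have $\mathbb ER(T)=O(L\sqrt{n(T+D)})$.*

**Remark 4.2.** On a submodular round, the greedy vector solves (1) and costs $n+1$ queries. For a copy of arity $k$, (1) is a linear program of size $2^{O(k)}$. The algorithm thus runs in polynomial time when $k=O(\log n)$.

In that range a value oracle suffices for copies too, provided that the cost determines the benchmark, as it does in Section 6. A relevant element has nonzero marginal gain at a uniformly random set with probability at least $2^{1-k}$. Sampling therefore finds all relevant elements with high probability, and $2^k$ further queries tabulate the cost. If more than $k$ elements appear, or if the table is submodular, the agent uses the greedy vector.

### 4.2 Bandit feedback setting

We use the estimator of Lin et al. (2022), which follows Hazan and Kale (2012):
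$$\hat f_j^t=\mathbf 1\{S^t=A_j^t\}\,f_t(S^t)/p_j^t,\qquad \hat g^t_{\pi_t(j)}=\hat f_j^t-\hat f_{j-1}^t .$$

**Theorem 4.3.** *Suppose that $f_t^\uparrow\le b_t$ for all $t$. With $\mu=\min\{1,nT^{-1/3}\}$ and $\eta=\sqrt n/(L\sqrt{n^2T/\mu+D})$, we have*
$$\mathbb ER(T)=O\big(L(nT^{2/3}+\sqrt{nD})\big).$$

**Remark 4.4.** This algorithm runs in polynomial time for all arities and never uses $b_t$. By Proposition 3.1(4), the bound applies in particular to the $(\alpha,\beta)$-regret.

## 5 Matching Lower Bounds

Fix one pair $f,b:2^{[k]}\to[-1,1]$, let $\mathcal F=\{(f,b)\}$, and let $\Delta\in(0,1]$. The theorems below hold with
$$c=(\Delta/2k)^{C}$$
for a sufficiently large absolute constant $C$, and for every $n\ge c^{-2}$. There are no delays.

### 5.1 Full information setting

**Theorem 5.1.** *Suppose that $f_L(x)\ge b_C(x)+\Delta$ for some $x$, and let $T\le e^{cn}$. Every full-information agent that makes at most $e^{cn}$ value queries has $\mathbb ER(T)\ge cT$ on some $\mathcal F$-sequence.*

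The proof places copies of $f$ on disjoint groups of elements. A hidden comparator meets these groups according to a distribution that nearly attains $b_C(x)$. A submodular penalty is almost zero at the comparator. On every set that the agent can find, the penalty cancels any gain from leaving the chain of $x$.

### 5.2 Bandit feedback setting

**Theorem 5.2.** *Suppose that $f^\uparrow(I)\ge b(I)+\Delta$ for some $I\subseteq[k]$, and let $T\le e^{cn}$. Every bandit agent has $\mathbb ER(T)\ge cT$ on some $\mathcal F$-sequence.*

Here every copy is placed so that the hidden comparator meets it in the pattern $I$. Left alone, these placements would reveal the comparator. We cancel their effect on the mean cost with a submodular function whose value at the comparator is about $-f^\uparrow(I)$. We then randomize this function so that the entire distribution of the observation is uninformative.

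The first of these two steps also settles the offline problem.

**Theorem 5.3.** *Under the hypothesis on $(f,b)$ in Theorem 5.2, consider any algorithm that makes at most $e^{cn}$ value queries and outputs a set $\hat S$. There is a convex combination $(\hat f,\hat b)$ of admissible pairs such that, given an oracle for $\hat f$, the algorithm has $\mathbb E\hat f(\hat S)\ge\min\hat b+c$.*

**Remark 5.4.** If instead $f^\uparrow\le b$, then every such combination satisfies $\hat f^\uparrow\le\hat b$. Theorem 4.3, applied to a constant sequence, then gives an efficient offline algorithm. The advantage of full information thus comes from seeing the nonsubmodular terms separately.

**Remark 5.5.** Since $c$ is polynomial in $\Delta/k$, the bounds remain superpolynomial when $k$ and $1/\Delta$ are small powers of $n$. The regret also remains linear if the benchmark of each submodular round is raised by $c/2$.

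## 6 From Full Information to Bandit Feedback

### 6.1 The characterization

Combining Theorems 4.1, 4.3, 5.1 and 5.2 gives the main result. For necessity, take $T$ to be a sufficiently large power of $n$ and let $n\to\infty$.

**Theorem 6.1.** *Let $\mathcal F$ be any family of pairs.*

1. *It is learnable with full information if and only if $f_L\le b_C$ for all $(f,b)\in\mathcal F$.*
2. *It is learnable with bandit feedback if and only if $f^\uparrow\le b$ for all $(f,b)\in\mathcal F$.*

Taking $b=f$ shows that no nonsubmodular cost can be added to the submodular class without weakening the ordinary regret. The next result shows that the necessary weakening always depends on the feedback.

**Theorem 6.2.** *For every set function $f$ there is $\theta\in(0,1]$ such that $b=(1-\theta)f^\uparrow+\theta f$ satisfies $f_L\le b_C$. If $f$ is not submodular, this pair is therefore learnable with full information and not with bandit feedback.*

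### 6.2 Examples

The *least-squares revenue* of data $(X,y)$ is
$$\underline f(S)=\|y\|^2-\min_{\operatorname{supp}(x)\subseteq S}\|Xx-y\|^2 .$$
This is the function subtracted from the regularizer in structured sparse learning. A function is *fractionally subadditive* if it is a maximum of nonnegative additive functions.

**Corollary 6.3.** *The best learnable factors $r$ for the following families are as shown.*

| Cost | Benchmark | Full information | Bandit |
|---|---|---|---|
| $\bar f$, $\alpha$-weakly DR-submodular | $r\bar f$ | $1/\alpha$ | $1/\alpha$ |
| $-\underline f$, with $\underline f$ $\beta$-weakly DR-supermodular | $-r\underline f$ | $\beta$ | $\beta$ |
| $-\underline f$, least squares with $\mathrm{cond}(X^\top X)\le\kappa$, where $\kappa>1$ | $-r\underline f$ | $1/\kappa$ | $0$ |
| $f$, fractionally subadditive of arity $k$ | $rf$ | $\le4\log_2k+12$ | $\ge\lfloor k/2\rfloor$ |

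**Remark 6.4.** The first two rows show that neither factor of Lin et al. (2022) can be improved by an agent that is exact on submodular costs. The last two rows show that the agreement between the feedback models is special to the weak DR classes. In sparse regression it fails even as $\kappa\to1$.

## 7 Concluding Remarks

Two explicit inequalities describe all guarantees that extend online submodular minimization to other costs. The convex closure gives the answer under full information and the greedy envelope gives it under bandit feedback. Delays with $D=o(T^2)$ affect the rates but still allow sublinear regret against the same benchmarks.

The characterization does not cover benchmarks that deteriorate with $n$ or that lose a fixed factor on submodular costs. We also make no claim that the exponent $2/3$ in Theorem 4.3 is optimal. It would be interesting to find the computational threshold for bandit feedback when the submodular costs are restricted to graph cuts.

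## A Proof of Proposition 3.1

A permutation that lists $S$ first has $a_\pi(S)=f(S)$, so $f\le f^\uparrow$. If $f$ is submodular, then
$$f(\pi(j)\mid A_{j-1})\le f(\pi(j)\mid A_{j-1}\cap S).$$
Summing over $\pi(j)\in S$ gives $f^\uparrow\le f$.

Suppose that $f^\uparrow\le b$, and let $\pi$ sort $\bar\nu$. Then $f_L(\bar\nu)=\mathbb E_\nu a_\pi\le\mathbb E_\nu b$, so $f_L\le b_C$. Evaluating this inequality at $\chi_S$ gives $f\le b$. Evaluating $f_L\le f_C$ at $(\chi_A+\chi_B)/2$ gives $f(A\cap B)+f(A\cup B)\le f(A)+f(B)$. This proves (1) and (2).

Part (3) holds because $a_\pi$, $f_L$ and $\mathbb E_\nu b$ are linear in the pair. Part (4) is quoted. ∎

We also justify the value of $L$ in Section 4. Let $g$ be a greedy vector of a submodular $h$ with $|h|\le1$, and let $S=\{i:g_i>0\}$. Then
$$\|g\|_1=2\langle g,\chi_S\rangle-\langle g,\mathbf 1\rangle\le2h(S)-h(\emptyset)-h([n])\le4 .$$
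A copy of arity $k$ has $|f_t|\le2$ and $\|g\|_1\le2k$.

## B Regret Analysis for Algorithm 1

### B.1 Technical lemmas

**Lemma B.1.** *If $(f_t)_L\le(b_t)_C$, then (1) is feasible.*

*Proof.* Drop the index $t$. The function $f_L$ is continuous and piecewise affine with gradients $g^\pi$, so it is $L$-Lipschitz for $\|\cdot\|_\infty$. By the minimax theorem,
$$\max_{\|g\|_1\le L}\min_\nu\big[\mathbb E_\nu b+\langle g,x-\bar\nu\rangle\big]=\min_\nu\big[\mathbb E_\nu b+L\|x-\bar\nu\|_\infty\big].$$
Since $\mathbb E_\nu b\ge f_L(\bar\nu)$, the right side is at least $f_L(x)$. A maximizing $g$ satisfies (1). ∎

**Lemma B.2.** *Suppose that $g^t=\mathbb E[\hat g^t\mid x^t]$ satisfies (1), that $\mathbb E[|\hat g_i^t|\mid x^t]\le2L$ for all $i$, and that $\mathbb E[\|\hat g^t\|^2\mid x^t]\le V$. Then*
$$\mathbb ER(T)\le\frac n{8\eta}+\eta(VT+2L^2D)+2L\mu T.$$

*Proof.* Fix a minimizer $S$ of $\sum_tb_t$. We have $\mathbb E[f_t(S^t)\mid x^t]\le(f_t)_L(x^t)+2L\mu$. Hence (1) gives
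$$\mathbb ER(T)\le2L\mu T+\sum_t\mathbb E\langle g^t,x^t-\chi_S\rangle .$$

Let $\tilde x^t=\Pi(\frac12\mathbf 1-\eta\sum_{s<t}\hat g^s)$. These are the iterates of follow-the-regularized-leader with regularizer $\|x-\frac12\mathbf 1\|^2/(2\eta)$. The standard bound (Shalev-Shwartz, 2011, Theorem 2.11) is
$$\sum_t\langle\hat g^t,\tilde x^t-\chi_S\rangle\le\frac n{8\eta}+\eta\sum_t\|\hat g^t\|^2 .$$
Both $x^t$ and $\tilde x^t$ are determined before the random draw of round $t$. We may therefore replace $\hat g^t$ by $g^t$ on the left after taking expectations.

It remains to compare the two sequences of iterates. Since $\Pi$ acts coordinatewise,
$$\langle g^t,x^t-\tilde x^t\rangle\le\eta\sum_{s:\,s<t\le s+d_s}\ \sum_i|g_i^t|\,|\hat g_i^s| .$$
Give each round an independent random seed. For $s$ in this sum, induction shows that $x^s$ and $x^t$ depend only on the seeds of rounds $r$ with $r+d_r<t$. Round $s$ is not among them. Conditioning on those seeds bounds the expectation of the inner sum by $2L^2$. There are at most $D$ such pairs $(s,t)$. ∎

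### B.2 Proofs of Theorems 4.1 and 4.3

Theorem 4.1 follows from the two lemmas with $V=L^2$ and $\mu=0$.

In the bandit setting, $g^t$ is the greedy vector for $\pi_t$. The left side of the second inequality in (1) equals $a_{\pi_t}(S)\le f_t^\uparrow(S)\le b_t(S)$. We have $\mathbb E[|\hat f^t_j|\mid x^t]\le L$, and hence $\mathbb E[|\hat g_i^t|\mid x^t]\le2L$. At most one $\hat f_j^t$ is nonzero, so
$$\mathbb E[\|\hat g^t\|^2\mid x^t]\le2\sum_{j=0}^n\frac{L^2}{p_j^t}\le\frac{8n^2L^2}\mu .$$
Lemma B.2 gives the claim for $T\ge n^3$. For $T<n^3$, the inequality $b_t\ge f_t$ gives $R(T)\le2LT\le2LnT^{2/3}$. ∎

## C Lower Bound with Full Information

In Appendices C and D, a quantity is *polynomial* if it is at most $(2k/\Delta)^{O(1)}$. A positive quantity is *inverse polynomial* if its reciprocal is polynomial. The constant $C$ is chosen last.

### C.1 Technical lemmas

Arrange $kN\ge n/2$ of the elements as a grid $[k]\times[N]$ with $k$ rows. No cost depends on the remaining elements. Let $\nu$ be a distribution on $2^{[k]}$ whose probabilities are multiples of $1/N$. Assume that its mean $\xi$ satisfies
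$$\xi_j-\xi_{j+1}\ge\gamma\quad(0\le j\le k),\qquad\text{where }\xi_0=1,\ \xi_{k+1}=0.\tag{2}$$

Assign patterns to the columns uniformly at random, so that exactly $\nu(J)N$ columns receive the pattern $J\subseteq[k]$. This defines a hidden set $S_\star$. Its intersection with row $i$ is a uniformly random subset of size $\xi_iN$.

For a set $A$ and a row $i$, let $u_i$ be the fraction of the row's elements in $S_\star$ that belong to $A$. Let $v_i$ be the corresponding fraction for the row's elements outside $S_\star$. Put
$$z=(u,v)\in[0,1]^{2k},\qquad w=u-v,\qquad y_i=\xi_iu_i+(1-\xi_i)v_i .$$
Thus $y_i$ is the density of $A$ in row $i$, which does not depend on $S_\star$. The hidden set itself has $z=z_\star:=(\mathbf 1,\mathbf 0)$ and $y=\xi$. Given $\rho\in(0,1]$, we call $A$ or $z$ *balanced* if $\|w\|_\infty\le\rho$.

If all second partial derivatives of a smooth function $H(z)$ are nonpositive on the cube, then $A\mapsto H(z(A))$ is submodular. Indeed, adding an element increases one coordinate of $z$, so each second difference is an integral of a second partial derivative.

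**Lemma C.1.** *Let $\gamma,\rho,c_1$ be inverse polynomial. Suppose that, given $S_\star$, the pairs $(f_t,b_t)$ are i.i.d. and admissible, and that:*

- *(a) as long as the agent plays and queries only balanced sets, its feedback is generated by a randomized rule that is defined for all sets and does not involve $S_\star$;*
- *(b) the mean cost of every balanced set is nonnegative;*
- *(c) the mean benchmark at $S_\star$ is at most $-c_1$.*

*If $T$ and the number of queries are at most $e^{cn}$, then $\mathbb ER(T)\ge cT$ on some fixed sequence.*

*Proof.* Fix $A$. Then $u_i$ is the mean of $\xi_iN$ draws without replacement from a $0/1$ population with mean $y_i$. Also $u_i-y_i=(1-\xi_i)w_i$. Hoeffding's inequality, which holds without replacement (Hoeffding, 1963, Section 6), gives
$$\mathbb P(|w_i|>\rho)\le2\exp(-2\gamma^3\rho^2N).$$

Run the agent against the rule in (a) on all sets. The sets it submits in this run are independent of $S_\star$. This run can be coupled with the true run so that they agree up to the submission of the first unbalanced set. Such a set therefore appears with probability at most
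$$p=4k\,e^{cn}\exp(-\gamma^3\rho^2n/k).$$
For large $C$ and $n\ge c^{-2}$, we have $p\le c\le c_1/3$.

Given $S_\star$, the cost $f_t$ is independent of $S^t$. Admissible costs are at least $-2$, so (b) gives $\mathbb Ef_t(S^t)\ge-2p$. By (c), $\mathbb ER(T)\ge(c_1-2p)T\ge cT$. Averaging over the adversary's randomness yields a fixed sequence. ∎

We next construct the penalty. Fix a smooth odd function $\tau$ with $0\le\tau'\le1$ and $|\tau''|\le2/\rho$, such that $\tau(t)=t$ for $|t|\le\rho$ and $\tau'(t)=0$ for $|t|\ge2\rho$. Then $|\tau|\le2\rho$. Put
$$\theta_{il}=\tau'(w_i)\tau'(w_l),\qquad M=\frac{4k}{\gamma^2},\qquad Q=\sum_{i<l}y_l(1-y_i)+M\sum_iy_i(1-y_i).$$
The function $Q$ depends only on $y$ and satisfies $0\le Q\le2kM$. As a function of $z$, all its second partial derivatives are at most $-\gamma^2$.

**Lemma C.2.** *There is a smooth function $B(z)$ that equals $Q$ at balanced points and satisfies $B(z_\star)\le4kM\rho$. Its second partial derivatives have the following upper bounds on the cube.*

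| Pair of coordinates | Upper bound |
|---|---|
| both in $\{u_i,v_i\}$ | $-4k\cdot\mathbf 1\{\lvert w_i\rvert\le2\rho\}$ |
| $(v_i,u_l)$ with $i<l$ | $-\gamma^2\theta_{il}$ |
| any other pair | $-\gamma^2$ |

*Proof.* Let $\omega(t)=4\int_0^t\tau(s/2)\,ds$. Then $\omega(t)=t^2$ for $|t|\le2\rho$. Moreover $\omega''(t)=2\tau'(t/2)$ and $0\le\omega(1)\le8\rho$. For $i<l$, define
$$B_{il}=y_l(1-y_i)-\xi_l(1-\xi_i)\big(w_iw_l-\tau(w_i)\tau(w_l)\big),$$
$$B_i=y_i(1-y_i)-\xi_i(1-\xi_i)\big(w_i^2-\omega(w_i)\big).$$
Set $B=\sum_{i<l}B_{il}+M\sum_iB_i$. Clearly $B=Q$ at balanced points.

Deleting the terms with $\tau$ and $\omega$ from $B_{il}$ and $B_i$, and expanding, leaves
$$Y_{il}=\xi_l\,u_l(1-u_i)+(\xi_i-\xi_l)\,v_l(1-u_i)+(1-\xi_i)\,v_l(1-v_i),$$
$$Y_i=\xi_i\,u_i(1-u_i)+(1-\xi_i)\,v_i(1-v_i).$$
Both vanish at $z_\star$. Therefore $B(z_\star)\le2k^2\rho^2+2kM\rho\le4kM\rho$.

Consider one coordinate from row $i$ and one from row $l>i$. Only $B_{il}$ contributes to the mixed derivative. That derivative is $\theta_{il}$ times the mixed derivative of $y_l(1-y_i)$, plus $1-\theta_{il}$ times that of $Y_{il}$. The former is at most $-\gamma^2$. The latter is zero for $(v_i,u_l)$ and, by (2), at most $-\gamma$ for the other three pairs. This proves the last two bounds.

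Now consider two coordinates from row $i$. The Hessian of $B_i$ is a convex combination of the Hessians of $y_i(1-y_i)$ and $Y_i$, with weight $\tau'(w_i/2)$ on the first. Its entries are thus nonpositive, and they are at most $-2\gamma^2$ when $|w_i|\le2\rho$. Each of the $k-1$ two-row terms involving row $i$ contributes at most $|\tau''(w_i)|\cdot2\rho\le4$, and contributes zero when $|w_i|>2\rho$. Since $4k-2M\gamma^2=-4k$, the first bound follows. ∎

### C.2 Proof of Theorem 5.1

Relabel so that $x_1\ge\dots\ge x_k$, and let $a$ be the affine function of $f$ for the identity permutation. Put $\Lambda=2k+2$, which bounds $|a-f|$ and $|a-b|$ on sets.

**The hidden set.** Let $\nu_0$ be a basic optimal solution of the linear program defining $b_C(x)$. It has at most $k+1$ atoms, and $\mathbb E_{\nu_0}(a-b)\ge\Delta$. Mix it with the uniform distribution on the chain $[0],[1],\dots,[k]$, giving the latter weight $\Delta/12$. Since $a-b\ge-2$ on the chain, the mixture has $\mathbb E(a-b)\ge3\Delta/4$. Its gaps in (2) are at least $\Delta/(12(k+1))$.

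Let $N=\lfloor n/k\rfloor$. Round the mixture to a distribution $\nu$ with probabilities in $\frac1N\mathbb Z$, at $\ell_1$-distance at most $(2k+2)/N$. For large $C$, condition (2) holds with $\gamma=\Delta/(24(k+1))$, and
$$a(\xi)-\mathbb E_\nu b\ge\Delta/2.$$
Draw $S_\star$ using $\nu$, and put $\rho=\Delta/(16kM\Lambda)$.

**The costs.** Choose an inverse polynomial $\epsilon\le1$ such that
$$h(A)=\epsilon\big(\Lambda B(z)-a(y)\big)$$
takes values in $[-1,1]$. By Lemma C.2, $h$ is submodular. In each round, with probability $1/2$ the pair is $(h,h)$. Otherwise it is the copy $(\epsilon f,\epsilon b)$ placed on a uniformly random column.

We verify the hypotheses of Lemma C.1.

(a) The copies are independent of $S_\star$. On balanced sets, $h=\epsilon(\Lambda Q-a(y))$ depends only on $y$.

(b) A column whose pattern in $A$ is not in the chain contains $i+1$ and omits $i$ for some $i$. For $p,q\in[0,1]$ we have $\min\{p,q\}\le p(1-p)+pq$. The fraction of such columns is therefore at most
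$$\sum_{i<k}\min\{y_{i+1},1-y_i\}\le\sum_{i<k}\big[y_{i+1}(1-y_{i+1})+y_{i+1}(1-y_i)\big]\le Q .$$
Since $f=a$ on the chain, the average of $f$ over the columns is at least $a(y)-\Lambda Q$. The mean cost of a balanced set is thus nonnegative.

(c) The mean benchmark at $S_\star$ is
$$\frac\epsilon2\big(\mathbb E_\nu b-a(\xi)+\Lambda B(z_\star)\big)\le\frac\epsilon2\Big(-\frac\Delta2+\frac\Delta4\Big)=-\frac{\epsilon\Delta}8 .$$

Lemma C.1 completes the proof. ∎

## D Lower Bound with Bandit Feedback

Relabel so that the identity permutation attains $f^\uparrow(I)$, and let $a$ be its affine function. Then $a(I)\ge b(I)+\Delta$. We use the setup of Appendix C.1 with $\nu$ uniform on $[0],\dots,[k]$ and $\gamma=1/(k+1)$. We take $N$ to be the largest multiple of $k+1$ with $kN\le n$.

Let $F$ be the multilinear extension of $f$. That is, $F(x)$ is the expectation of $f$ on a set containing each $i$ independently with probability $x_i$. Its partial derivatives of order $m$ are bounded by $2^m$ on the cube. For $J\subseteq[k]$, let $z^J\in[0,1]^k$ have coordinates $u_i$ for $i\in J$ and $v_i$ for $i\notin J$.

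Choose a random placement $\sigma$ as follows. Independently for each $i$, let $\sigma(i)$ be uniform among the elements of row $i$ inside $S_\star$ if $i\in I$, and uniform among those outside $S_\star$ otherwise. Then
$$\sigma^{-1}(S_\star)=I,\qquad \mathbb E f(\sigma^{-1}(A))=P(z):=F(z^I).$$

### D.1 Technical lemmas

The first lemma hides the mean $P$.

**Lemma D.1.** *There are inverse polynomials $\rho,\delta\in(0,1]$, a polynomial $\Lambda>0$ and a smooth function $H(z)$ such that:*

1. *all second partial derivatives of $H$ are nonpositive on the cube;*
2. *$H+P=(\Lambda+\delta)Q$ at balanced points;*
3. *$(H+\delta Q)(z_\star)\le-a(I)+\Delta/2$.*

*Moreover, $H$ and its partial derivatives of order at most two are polynomially bounded.*

*Proof.* Define the telescoping sum
$$W(z)=F(z^{[0]})+\sum_{i\in I}\big(F(z^{[i]})-F(z^{[i-1]})\big).$$
At $z_\star$ we have $z^{[i]}=\chi_{[i]}$, so $W(z_\star)=a(I)$.

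After collecting terms, each $F(z^{[j]})$ has coefficient $0$ or $\pm1$. The second partial derivatives of $W$ are thus bounded by $K_0:=24k$. They vanish for the first two kinds of pairs in Lemma C.2, because $F$ is multilinear and no $z^{[j]}$ contains both $v_i$ and $u_l$ with $i\le l$.

**The difference $W-P$.** Write $\Gamma(v,w)=W-P$ in the variables $(v,w)$. It is a sum of at most $k+2$ terms $\pm F(z^J)$. Its partial derivatives of order at most three are therefore bounded by $K_0$ whenever $v$ and $v+w$ lie in the cube.

At $w=0$, both $W$ and $P$ equal $F(v)$. Their $w_i$-derivatives there both equal $\mathbf 1\{i\in I\}\,\partial_iF(v)$. Hence the functions
$$\Gamma,\qquad\Gamma_{w_i},\qquad\Gamma_{v_iw_l},\qquad\Gamma_{v_iv_l}$$
vanish at $w=0$. When $\|w\|_\infty\le2\rho$, each is bounded in absolute value by $e_0:=2kK_0\rho$. Also $\Gamma_{w_iw_i}=0$ by multilinearity.

**Clipping.** Put $\tilde\Gamma(z)=\Gamma(v,\tau(w))$, with $\tau$ applied coordinatewise. The point $v+\tau(w)$ lies coordinatewise between $v$ and $u$, so the preceding bounds apply.

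Take a second partial derivative of $\tilde\Gamma$ in $z$, with one coordinate from row $i$ and one from row $l$. By the chain rule, it equals
$$\pm\big(\theta_{il}\Gamma_{w_iw_l}+\mathbf 1\{i=l\}\,\tau''(w_i)\Gamma_{w_i}\big)$$
plus at most three terms that involve a $v$-derivative of $\Gamma$. Each of those terms is at most $e_0$ in absolute value. The displayed term is at most $K_0\theta_{il}$ if $i\ne l$. If $i=l$, it is at most $4kK_0\mathbf 1\{|w_i|\le2\rho\}$.

**The function $H$.** Set
$$\Lambda=\frac{2K_0}{\gamma^2},\qquad\delta=\frac{3e_0}{\gamma^2},\qquad H=\Lambda B-W+\tilde\Gamma+\delta Q .$$
The second partial derivatives of $\delta Q$ are at most $-3e_0$, which absorbs the three small terms. For the three kinds of pairs in Lemma C.2, the remaining contributions are at most, respectively,
$$4k(K_0-\Lambda)\mathbf 1\{|w_i|\le2\rho\},\qquad(K_0-2K_0)\theta_{il},\qquad-2K_0+K_0+K_0 .$$
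All are nonpositive, which proves (1).

At balanced points, $B=Q$ and $\tilde\Gamma=W-P$. This proves (2).

Finally,
$$(H+\delta Q)(z_\star)\le-a(I)+4kM\Lambda\rho+e_0+4kM\delta .$$
The last three terms sum to $\rho$ times a polynomial in $k$. Choose $\rho$ so that this sum equals $\Delta/2$. Then (3) holds and $\rho,\delta\le1$. The polynomial bounds follow from the formulas for $B$ and $H$. ∎

Hiding the mean is not enough, because the agent sees exact values and could use their distribution. The second lemma removes this information.

Fix a symmetric random variable $\zeta$ on $[-1/4,1/4]$ with an infinitely differentiable distribution function $\Psi$, and put $\psi=\Psi'$. Let $U$ be uniform on $[-1/2,1/2]$. Given $z$, let $Z\subseteq[k]$ contain each $i$ independently with probability $z^I_i$. Take $\zeta$, $U$ and $Z$ to be independent.

**Lemma D.2.** *There are an inverse polynomial $\epsilon\le1$ and smooth functions $H_U:[0,1]^{2k}\to[-1,1]$ with nonpositive second partial derivatives such that, for every $z$,*
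$$\mathrm{Law}\big(\zeta+\epsilon f(Z)\big)+\mathrm{Law}\big(H_U(z)\big)=\mathrm{Law}\big(\zeta+\epsilon(H+P)(z)\big)+\mathrm{Law}\big(U+\epsilon\delta Q(z)\big).\tag{3}$$

*Proof.* Let $K\ge1$ be a polynomial bound for $H$, $P$, $H+P$, $Q$ and their partial derivatives of order at most two. Put $\epsilon=c_0\delta\gamma^2/K^2$ for a small absolute constant $c_0>0$. Define
$$G(s,z)=s-\epsilon\delta Q+\Psi\big(s-\epsilon(H+P)\big)-\mathbb E\,\Psi\big(s-\epsilon f(Z)\big).$$

**Expansion of $G$.** The Taylor remainder $r(s,t)=\Psi(s-t)-\Psi(s)+t\psi(s)$ satisfies $\partial_s^j\partial_t^m r=O(|t|^{2-m})$ for $j+m\le2$. Apply this with $t=\epsilon(H+P)$ and with $t=\epsilon f(Z)$. In the second case the expectation is a multilinear extension, so each $z$-derivative at most doubles the bound. We obtain
$$G(s,z)=s-\epsilon\big(\delta Q(z)+\psi(s)H(z)\big)+O(\epsilon^2K^2).\tag{4}$$
The same error bound holds for every partial derivative in $(s,z)$ of order at most two.

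In particular, $G_s\ge1/2$ and $|G-s|=O(\epsilon K)$. The equation $G(s,z)=U$ therefore has a unique solution $s=H_U(z)$. This solution is smooth in $z$ and lies in $[-1,1]$.

**Second derivatives.** Let $p,q$ be coordinates of $z$. Differentiating $G(s(z),z)=U$ twice gives
$$G_s\,s_{pq}=-G_{pq}-G_{ps}s_q-G_{qs}s_p-G_{ss}s_ps_q,\qquad s_p=-G_p/G_s .$$
By (4), each of $s_p,s_q,G_{ps},G_{qs},G_{ss}$ is $O(\epsilon K)$. Using $\psi\ge0$ and Lemma D.1(1), we get
$$G_s\,s_{pq}=\epsilon\big(\delta Q_{pq}+\psi(s)H_{pq}\big)+O(\epsilon^2K^2)\le-\epsilon\delta\gamma^2+O(\epsilon^2K^2).$$
This is nonpositive for small $c_0$.

**The law.** Since $G$ is increasing in $s$, we have $\mathbb P(H_U(z)\le s)=\mathbb P(U\le G(s,z))$. We claim that
$$\mathbb P(U\le G(s,z))=\mathbb P(U\le s-\epsilon\delta Q)+\Psi\big(s-\epsilon(H+P)\big)-\mathbb E\Psi\big(s-\epsilon f(Z)\big).$$
If $|s|\le1/3$, both $G$ and $s-\epsilon\delta Q$ lie in $[-1/2,1/2]$. The distribution function of $U$ has slope one there, so the claim follows from the definition of $G$. If $|s|>1/3$, the two terms with $\Psi$ are both zero or both one. Then $G=s-\epsilon\delta Q$, and the claim again follows. It is the identity (3) written for distribution functions. ∎

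### D.2 Proofs of Theorems 5.2 and 5.3

In each round, draw fresh $\sigma,\zeta,U$. With probability $1/2$, use the copy
$$A\mapsto\zeta+\epsilon f(\sigma^{-1}(A)),\qquad A\mapsto\zeta+\epsilon\, b(\sigma^{-1}(A)).$$
Otherwise, use the submodular function $A\mapsto H_U(z(A))$ as both cost and benchmark.

The set $\sigma^{-1}(A)$ is distributed as $Z$. By (3) and Lemma D.1(2), the observation at a balanced set is an equal mixture of
$$\zeta+\epsilon(\Lambda+\delta)Q\qquad\text{and}\qquad U+\epsilon\delta Q .$$
This law depends only on $y$ and has nonnegative mean. Conditions (a) and (b) of Lemma C.1 follow.

Taking means in (3) gives $\mathbb EH_U=\epsilon(H+\delta Q)$. By Lemma D.1(3), the mean benchmark at $S_\star$ is
$$\frac\epsilon2\big(b(I)+(H+\delta Q)(z_\star)\big)\le\frac\epsilon2\Big(b(I)-a(I)+\frac\Delta2\Big)\le-\frac{\epsilon\Delta}4 .$$
This is condition (c), and Theorem 5.2 follows.

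For Theorem 5.3, let $(\hat f,\hat b)$ be the mean pair of one round given $S_\star$. It is a convex combination of finitely many copies and one submodular pair. On balanced sets, $\hat f=\frac\epsilon2(\Lambda+2\delta)Q\ge0$, which depends only on $y$. The coupling in Lemma C.1 shows that all queries and the output are balanced, except with probability $p\le c$. Hence
$$\mathbb E\big[\hat f(\hat S)-\hat b(S_\star)\big]\ge\frac{\epsilon\Delta}4-2c\ge c,$$
and some choice of $S_\star$ gives the required instance. ∎

## E Proofs for Section 6

### E.1 Proof of Theorem 6.2

Call a distribution $\nu$ *tight* if $\mathbb E_\nu f^\uparrow=f_L(\bar\nu)$. We first show that $f=f^\uparrow$ on the support $\mathcal S$ of any tight distribution.

Let $\mathcal M$ be the connected set of distributions with support exactly $\mathcal S$. Its tight members form a nonempty relatively closed subset.

This subset is also relatively open. Suppose that $\nu\in\mathcal M$ is tight and that $\pi$ sorts $\bar\nu$. Then $\mathbb E_\nu a_\pi=\mathbb E_\nu f^\uparrow$, and $a_\pi\le f^\uparrow$ forces $a_\pi=f^\uparrow$ on $\mathcal S$. For $\nu'\in\mathcal M$ near $\nu$, every $\pi$ that sorts $\bar\nu'$ also sorts $\bar\nu$. Hence $f_L(\bar\nu')=\mathbb E_{\nu'}a_\pi=\mathbb E_{\nu'}f^\uparrow$.

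It follows that all of $\mathcal M$ is tight. Letting $\nu$ tend to the point mass at $S\in\mathcal S$ gives $f^\uparrow(S)=f(S)$.

Now fix $\pi$. The distributions whose means are sorted by $\pi$ form a polytope. On this polytope, the linear functionals $\mathbb E_\nu(f^\uparrow-a_\pi)$ and $\mathbb E_\nu(f^\uparrow-f)$ are nonnegative. By the preceding argument, the second vanishes whenever the first does. There are finitely many polytopes and vertices, so some $\theta\in(0,1]$ satisfies
$$\theta\,\mathbb E_\nu(f^\uparrow-f)\le\mathbb E_\nu(f^\uparrow-a_\pi)$$
at every vertex, and therefore on every polytope. This says that $f_L(\bar\nu)\le\mathbb E_\nu b$ for all $\nu$.

If $f$ is not submodular, then $f(S)<f^\uparrow(S)$ for some $S$, so $b(S)<f^\uparrow(S)$. Theorem 6.1 gives the last assertion. ∎

### E.2 Proof of Corollary 6.3

If $f(\emptyset)=0$, applying $f_L\le b_C$ to the uniform distribution on singletons gives the necessary condition
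$$f([k])\le\sum_{i=1}^kb(\{i\}).\tag{5}$$

**Weak DR classes.** Proposition 3.1(4) gives attainability. For the converses, take
$$\bar f(S)=\alpha+|S|-1,\qquad\underline f(S)=1+\beta(|S|-1)$$
on nonempty sets, with value zero at $\emptyset$. As $k\to\infty$, (5) forces $r\ge1/\alpha$ and $r\le\beta$, respectively.

**Least squares.** Scale $X$ so that $\Sigma=X^\top X$ has spectrum in $[1,\kappa]$. Put $q=X^\top y$ and $m(S)=\sum_{i\in S}q_i^2$. Then $\underline f(S)=q_S^\top\Sigma_{SS}^{-1}q_S$ lies between $m(S)/\kappa$ and $m(S)$. Thus
$$-\underline f\le-m/\kappa\le-\underline f/\kappa .$$
The middle function is additive, so the full-information condition holds with $r=1/\kappa$.

For $\Sigma=\mathrm{Id}+\frac{\kappa-1}k\mathbf 1\mathbf 1^\top$ and $q=\mathbf 1$, we have $\underline f(S)=|S|/(1+(\kappa-1)|S|/k)$. As $k\to\infty$, (5) forces $r\le1/\kappa$.

For bandit feedback, take two unit columns with inner product $s>0$ satisfying $(1+s)/(1-s)\le\kappa$. Let $y$ be the first column. Then $\underline f(\{2\})=s^2$ and $\underline f(2\mid\{1\})=0$. Hence $(-\underline f)^\uparrow(\{2\})=0>-rs^2$ for every $r>0$. The value $r=0$ is attainable because $\underline f$ is nondecreasing.

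**Fractionally subadditive costs.** Let $S\sim\nu$ have mean $x$. For $t\in\{1,\frac12,\frac14,\dots\}$, put $J_t=\{i:t\le x_i<2t\}$. Let $\mathcal E_t$ be the event that $S\ne\emptyset$ and
$$\frac t{2k}\le\min_{i\in S}x_i<2t .$$
The probability that $S$ contains an element with $x_i<t/(2k)$ is at most $t/2$. Therefore $\mathbb P(i\in S,\ \mathcal E_t)\ge t/2$ for each $i\in J_t$. Using an additive function that attains $f(J_t)$, we get
$$\mathbb E[f(S)\mathbf 1_{\mathcal E_t}]\ge\tfrac t2f(J_t).$$
At most $\log_2k+3$ of the events $\mathcal E_t$ occur at once. Monotonicity and subadditivity now give
$$f_L(x)\le\sum_t2t\,f(J_t)\le4(\log_2k+3)\,\mathbb E_\nu f .$$

For bandit feedback, let $m=\lfloor k/2\rfloor$ and
$$f(A)=\max_{j\le m}\big((j-1)\mathbf 1\{2j-1\in A\}+\mathbf 1\{2j\in A\}\big).$$
In the natural order, every even element has marginal gain one. The set $I=\{2,4,\dots,2m\}$ thus has $f^\uparrow(I)\ge m$ and $f(I)=1$. Theorem 6.1 forces $r\ge m$. ∎
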